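# Communication Needed to Approach the Error of the $\ell_2$ Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much $d$ workers, each holding one coordinate of an arbitrary statistic with bounded $\ell_2$ sensitivity, must communicate to approach the mean squared error of the $\ell_2$ mechanism. For $(\varepsilon,\delta)$-differential privacy with fixed $\varepsilon$ and $0\le\delta\le e^{-d}$, the best protocol with $m$ possible transcripts has relative excess error $3^{-m}$, up to a factor polynomial in $m$ and an additive $O(d^{-1/2})$. In this regime, $\log_2\ln(1/\eta)+O(1)$ bits of total worst-case communication are necessary and sufficient for small excess $\eta\ge C/\sqrt d$. The bounds extend to larger $\delta$, with a smaller main term and a larger additive term.

## 1 Introduction

Many differentially private (DP) algorithms spend their privacy budget on one step: adding noise to a vector whose $\ell_2$ sensitivity is bounded. Joseph, Kulesza, and Yu [9] calibrate the $\ell_2$ mechanism, whose noise density is proportional to $\exp(-\|x\|_2/\sigma)$, to $(\varepsilon,\delta)$-DP. They find that it can halve the mean squared error of the better of the Laplace and Gaussian mechanisms.

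The improvement has a cost. Laplace and Gaussian noise have independent coordinates, so $d$ workers can add them without communicating. The parallel sampler in [9] needs an extra round in which every worker reports to a manager. In this paper, we ask how far this cost can be reduced if any noise distribution and any protocol may be used.

### 1.1 Contributions

Worker $i$ holds coordinate $t_i$ of an input $t\in\mathbb R^d$ and has private randomness. The workers, and optionally a manager, write on a blackboard that is hidden from the adversary. Any shared seed must be written there too. Each worker then releases one coordinate of the output. Privacy must hold for all inputs at distance at most 1, and error is worst-case mean squared $\ell_2$ error over $\mathbb R^d$.

Let $\mathrm{OPT}_m$ be the infimal error of an $(\varepsilon,\delta)$-DP protocol with at most $m$ possible transcripts. Let $E_{\ell_2}$ be the error of the optimally calibrated $(\varepsilon,\delta)$-DP $\ell_2$ mechanism. Write
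$$n=\min\{d,\ln(1/\delta)\},\qquad \eta_m=\frac nd\,3^{-m}.$$

**Theorem 1.1.** For every $\varepsilon>0$ there are $c,C,n_0>0$ such that, for all $d$ and $\delta\in[0,1)$ with $n\ge n_0$ and all $m\ge1$,
$$1+\frac{c\,\eta_m}{\ln^{19}(1/\eta_m)}-\frac{C}{\sqrt n}\ \le\ \frac{\mathrm{OPT}_m}{E_{\ell_2}}\ \le\ 1+C\eta_m+\frac C{\sqrt n}.$$

The upper bound uses one data-independent broadcast, after which the workers add independent Gaussian or Laplace noise. The lower bound allows interaction, data-dependent messages, and biased or non-additive outputs. Even so, the two bounds have the same base, 3. The lower bound is informative when $n$ exceeds roughly $d^{2/3}$. It says nothing when $\delta$ is fixed and $d\to\infty$.

Setting $n=d$ and solving for $m$ gives the communication cost.

**Corollary 1.2.** Fix $\varepsilon$, and suppose $d\ge n_0$, $\delta\le e^{-d}$, and $2C/\sqrt d\le\eta\le1/10$. The number of transcripts needed for error $(1+\eta)E_{\ell_2}$ is $\log_3(1/\eta)+O(\ln\ln(1/\eta))$. The worst-case number of bits, summed over all parties, is therefore $\log_2\ln(1/\eta)+O(1)$. In particular, error at most $E_{\ell_2}$ requires $\log_2\ln d-O(1)$ bits.

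For pure DP we also give explicit constants.

**Theorem 1.3.** For $\delta=0$ and fixed $\varepsilon>0$ and $m\ge2$,
$$\limsup_{d\to\infty}\frac{\mathrm{OPT}_m}{E_{\ell_2}}\le(3/2)^{3^{2-m}}.$$

The limiting ratio for the Laplace mechanism is 2. One, two, and three broadcast bits reduce it to at most $1.5$, $1.047$, and $1.0006$.

### 1.2 Related Work

The $\ell_2$ mechanism is a $K$-norm mechanism [7]. Its noise is known to be a continuous scale mixture of Gaussians [1, 11], so one shared real number suffices to sample it. Our construction starts from this idea. However, discretizing the scale is not enough, since no finite Gaussian mixture satisfies pure DP.

Several works prove lower bounds without a communication constraint. Koufogiannis, Han, and Pappas [10] show that the $\ell_2$ mechanism is the optimal additive noise under Lipschitz privacy. Dong, Su, and Zhang [4] relate privacy to Fisher information and apply the Cramér–Rao inequality, as we do in Corollary 4.3. Wei, Bienstock, and Polychroniadou [15] show that Gaussian noise is asymptotically optimal for fixed small $\delta$, and they improve on the $\ell_2$ mechanism in some low-dimensional settings. Their lower bound averages over rotations, which destroys the product structure studied here.

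Liu, Selvi, and Wiesemann [12] use Gaussian mixtures to reduce noise at moderate and low privacy. Ma, Wu, and Yang [13] count the components needed to approximate a given Gaussian location mixture. In our lower bound there is no target density, and the components are arbitrary product distributions. Work on the randomness complexity of DP [3, 5] counts all random bits, while we charge only for communicated ones.

### 1.3 Organization

Section 2 collects definitions and standard facts. Section 3 gives the mechanism behind the upper bounds, and Section 4 proves the lower bound. Section 5 discusses what remains open. Routine calculations appear in the Appendix.

## 2 Preliminaries

We write $\|\cdot\|$ for the $\ell_2$ norm and $\gamma_v$ for the density of $N(0,vI_d)$. Asymptotic notation hides constants that depend only on $\varepsilon$, and $n$ is assumed to be sufficiently large.

**Definition 2.1.** A mechanism $M:\mathbb R^d\to\mathbb R^d$ is *$(\varepsilon,\delta)$-DP* if $\mathbb P[M(t)\in S]\le e^\varepsilon\,\mathbb P[M(t')\in S]+\delta$ for all Borel $S$ and $\|t-t'\|\le1$. Its *error* is $\mathrm{err}(M)=\sup_t\mathbb E\|M(t)-t\|^2$. It has *rank at most $m$* if there are subprobability kernels $P_{j,i}$ such that the law of $M(t)$ is $\sum_{j=1}^m\bigotimes_{i=1}^dP_{j,i}(t_i,\cdot)$.

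A protocol with $m$ transcripts has rank at most $m$. This is the rectangle property [2]: a transcript occurs exactly when each party's input and coins are separately consistent with it. We prove the lower bound for every mechanism of rank at most $m$.

If $Y$ has density $f$, then $t\mapsto t+Y/r$ is $(\varepsilon,\delta)$-DP exactly when
$$\int\big(f(x)-e^\varepsilon f(x+u)\big)_+\,dx\le\delta\quad\text{for all }\|u\|\le r.\tag{1}$$

We use the parameters
$$A=\frac{2\ln(1/\delta)}{d-1},\quad \lambda=\min\{A,1\},\quad \tau=\sqrt{1-e^{-A}},\quad B=\frac{\tau^2d^2}{\varepsilon^2},\quad\alpha=n^{-1/2}.$$
Then $(1-\tau^2)^{(d-1)/2}=\delta$, $\ n/d\le\lambda\le3n/d$, and $\lambda/2\le\tau^2\le\lambda$. In particular, $n/3\le(d-1)\tau^2\le3n$.

As in [9], spherical caps control the privacy loss. The next two lemmas are proved in Appendix A.1.

**Lemma 2.2.** Let $F(s)$ be the fraction of the unit sphere in $\mathbb R^d$ with first coordinate at least $s\in[0,1]$. For $d\ge3$,
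$$\Omega\!\left(\frac{(1-s^2)^{(d-1)/2}}{1+s\sqrt d}\right)\le F(s)\le\frac12(1-s^2)^{(d-1)/2}.$$
In particular, $F(\tau)\le\delta/2$.

**Lemma 2.3.** $E_{\ell_2}\le(1+O(\alpha))B$.

The lower bound uses the following standard facts.

**Lemma 2.4.** Let $\nu$ be a smooth positive density with finite Fisher information $I(\nu)=\mathbb E_\nu\|\nabla\ln\nu\|^2$.

1. (Integration by parts.) If $V$ is a Lipschitz vector field in $L^2(\nu)$, then $\mathbb E_\nu\langle V,\nabla\ln\nu\rangle=-\mathbb E_\nu\operatorname{div}V$.
2. (Gross [6].) $\mathrm{KL}(\nu\|\gamma_1)\le\frac12\mathbb E_\nu\|\nabla\ln\nu(x)+x\|^2$.
3. (Donsker–Varadhan.) For bounded $N$, $\mathbb E_\nu N\le\mathrm{KL}(\nu\|\gamma_1)+\ln\mathbb E_{\gamma_1}e^N$.
4. (Hoeffding.) The average of $d$ independent variables in $[0,R]$ is at least $s$ below its mean with probability at most $e^{-2ds^2/R^2}$.

## 3 Ladder Mechanism

This section analyzes mixtures in which each Gaussian is protected by a wider component (Section 3.1) and then chooses the components (Section 3.2).

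### 3.1 Privacy Analysis

We scale the noise so that its coordinates have variance about 1. At this scale, the log-density of the $\ell_2$ mechanism has slope $\sqrt d$. The log-density of $\gamma_v$ has slope $y_v(x)\sqrt d$, where
$$y_v(x)=\frac{\|x\|}{v\sqrt d}.$$
Another component should therefore take over wherever $y_v>1$.

**Definition 3.1.** A density $p$ *covers $\gamma_v$ at rate $c>0$* if $p(x)\ge\gamma_v(x)e^{dc(y_v(x)^2-1)}$ whenever $y_v(x)\ge1$.

We use three covers. The last is Huber's density [8], proportional to $\exp(-\sum_iH(x_i))$, where $H(s)=2s^2/9$ for $|s|\le9/4$ and $H(s)=|s|-9/8$ otherwise. The calculations appear in Appendix A.2.

**Lemma 3.2.**

1. For $v>1$, $\gamma_{v^3}$ covers $\gamma_v$ at rate $\ln v$.
2. The product of $d$ Laplace densities of scale $e$ covers $\gamma_e$ at rate $1/2$.
3. Huber's density covers $\gamma_{3/2}$ at rate $1/4$.

Given a chain of covers, only one spherical cap and the last component contribute to $\delta$.

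**Lemma 3.3.** Let $f=\sum_{j=1}^mw_jf_j$ be a mixture of positive densities, and let $\xi\ge0$. Suppose that for each $j<m$, $f_j=\gamma_{v_j}$ with $v_j\ge1$, $f_{j+1}$ covers $f_j$ at rate $c_j$, and $\xi\ge w_j/(dc_jw_{j+1})$. Let $r>0$ and $\varepsilon'=\tau r\sqrt d$ satisfy
$$(1+\xi)\varepsilon'+r^2/2=\varepsilon.\tag{2}$$
For $\|u\|\le r$, write $L_j(x)=\ln\frac{f_j(x)}{f_j(x+u)}$. Then the integral in (1) is at most
$$(1-w_m)\frac\delta2+w_m(1+\xi\varepsilon')\,\mathbb P_{f_m}\big[L_m>\varepsilon'+r^2/2\big].$$

*Proof.* Let $\Gamma=\sum_{j<m}w_jf_j$. For $y\ge1$ we have $(y-1)e^{-dc(y^2-1)}\le1/(dc)$. Hence, for all $x$ and $j<m$,
$$w_jf_j(x)\,(y_{v_j}(x)-1)\le\xi\,w_{j+1}f_{j+1}(x).\tag{3}$$

*Case 1:* $\langle x,u\rangle\le\tau\|x\|\|u\|$. For $j<m$,
$$L_j(x)=\frac{\langle x,u\rangle+\|u\|^2/2}{v_j}\le\varepsilon'y_{v_j}(x)+r^2/2.$$
Using $1-e^{\varepsilon-L_j}\le L_j-\varepsilon$, then (2), and then (3), whose sum telescopes, we get
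$$\Gamma(x)-e^\varepsilon\Gamma(x+u)\le\varepsilon'\sum_{j<m}w_jf_j(x)\big(y_{v_j}(x)-1-\xi\big)\le\xi\varepsilon'w_mf_m(x).$$

*Case 2:* $\langle x,u\rangle>\tau\|x\|\|u\|$. We bound the same difference by $\Gamma(x)$. Since $\Gamma$ is radial, its integral over this cone is at most $(1-w_m)F(\tau)\le(1-w_m)\delta/2$.

It remains to integrate $w_m\big((1+\xi\varepsilon')f_m(x)-e^\varepsilon f_m(x+u)\big)_+$. This is at most $w_m(1+\xi\varepsilon')f_m(x)$, and it vanishes unless $L_m(x)>\varepsilon-\xi\varepsilon'=\varepsilon'+r^2/2$. ∎

### 3.2 Parallel Sampler

Lemma 3.2 lets the logarithm of the variance triple from one component to the next. Algorithm 1 arranges the components accordingly.

> **Algorithm 1: Ladder**
>
> 1. **Input:** $t\in\mathbb R^d$; privacy parameters $\varepsilon,\delta$; number of transcripts $m$.
> 2. Decrease $m$, if necessary, until $m=1$ or $\eta_m\ge d^{-1/2}$.
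> 3. Set $k\gets m$ if $A\le1$, and $k\gets m-1$ otherwise. Set $v_j\gets\exp(\lambda3^{j-k})$ for $j\le k$.
> 4. Set $\xi\gets4\cdot3^m/(\lambda d)$ if $m>1$, and $\xi\gets0$ otherwise. Solve (2) for $r$.
> 5. The manager broadcasts $j\in\{1,\dots,m\}$, drawn with probability $w_j\propto4^{-j}$.
> 6. Worker $i$ draws $Y_i\sim N(0,v_j)$ if $j\le k$, and $Y_i\sim\mathsf{Lap}(e)$ otherwise. It releases $t_i+Y_i/r$.

The next lemma is the upper bound of Theorem 1.1, because $E_{\ell_2}\ge(1-O(\alpha))B$ by Corollary 4.3.

**Lemma 3.4.** Algorithm 1 is $(\varepsilon,\delta)$-DP and has error at most $(1+O(\eta_m+\alpha))B$.

*Proof.* If Step 2 decreases $m$, the new $\eta_m$ is below $3d^{-1/2}\le3\alpha$. We may therefore work with the new $m$. All covering rates are at least $\lambda3^{-m}$, so Lemma 3.3 applies. Also $\xi=O(d^{-1/2})$, so $\xi\varepsilon'\le1$. For privacy, it suffices to show $\mathbb P_{f_m}[L_m>\varepsilon'+r^2/2]\le\delta/2$.

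*Case 1:* $A\le1$. Then $v_m=e^A$, and $L_m$ is Gaussian with mean at most $r^2/2$ and variance at most $r^2e^{-A}$. The probability is at most
$$\tfrac12e^{-d\tau^2e^A/2}=\tfrac12e^{-d(e^A-1)/2}\le\tfrac12e^{-dA/2}\le\delta/2.$$

*Case 2:* $A>1$. Then $\tau>1/e$, so $L_m\le\|u\|_1/e\le\varepsilon'/(e\tau)\le\varepsilon'$. The probability is 0.

For the error, $w_j\le4^{1-j}$ and $v_j\le1+2\lambda3^{j-k}$ give $\sum_{j\le k}w_j(v_j-1)\le8\lambda3^{1-k}$. The Laplace component occurs only when $\lambda=1$, and it adds at most $2e^2\cdot4^{1-m}$ to each coordinate's variance. Thus $\mathbb E\|Y\|^2\le(1+O(\eta_m))d$. Finally, $r^2\le\varepsilon^2/(\tau^2d)=O(1/n)$. So (2) gives $\varepsilon'\ge(1-O(\alpha))\varepsilon$, and $d/r^2\le(1+O(\alpha))B$. ∎

*Proof of Theorem 1.3.* Here $\tau=1$ and $E_{\ell_2}=d(d+1)/\varepsilon^2$ [9]. In Lemma 3.3, take $v_j=(3/2)^{3^{j-m+1}}$ for $j<m$, let $f_m$ be Huber's density, and take $w_j\propto d^{-j/2}$. The covering rates do not depend on $d$, so we can choose $\xi\to0$, and then $\varepsilon'\to\varepsilon$.

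Since $H$ is 1-Lipschitz, $L_m\le\|u\|_1\le\varepsilon'$. The mechanism is therefore $(\varepsilon,0)$-DP. Since $w_1\to1$, its error is $(v_1+o(1))d^2/\varepsilon^2$. ∎

## 4 Lower Bound

We first convert privacy into a bound on the gradient of a log-density (Section 4.1). We then study a truncated version of the squared norm of the noise. Privacy forces its upper tail to decay slowly (Section 4.2), but under each relevant product component it concentrates as it would for a Gaussian (Section 4.3). Reconciling these two facts takes many components (Section 4.4).

### 4.1 From Privacy to a Gradient Bound

Averaging over inputs reduces to additive noise and preserves rank.

**Lemma 4.1.** Let $M$ be $(\varepsilon,\delta)$-DP and $\delta'>0$. There is a random vector $Y$ with $\mathbb E\|Y\|^2\le\mathrm{err}(M)$ such that $t\mapsto t+Y$ is $(\varepsilon,\delta+\delta')$-DP. If $M$ has rank at most $m$, the law of $Y$ is a mixture of at most $m$ product distributions.

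*Proof.* Let $T$ be uniform on $[-R,R]^d$ and $Y=M(T)-T$. For $\|u\|\le1$, the laws of $T$ and $T-u$ are within total variation distance $\sqrt d/(2R)$. Hence
$$\mathbb P[Y\in S]\le e^\varepsilon\,\mathbb P[M(T-u)\in S+T]+\delta\le e^\varepsilon\,\mathbb P[Y\in S+u]+\delta+\frac{e^\varepsilon\sqrt d}{2R}.$$
Take $R$ large. If $M$ has rank at most $m$, independence of the $T_i$ shows that $Y$ has law $\sum_j\bigotimes_i\mu_{j,i}$, where $\mu_{j,i}(S)=\mathbb E\,P_{j,i}(T_i,S+T_i)$. ∎

After smoothing, a large gradient causes high privacy loss in a whole cap of directions. Large gradients must therefore be rare.

**Lemma 4.2.** Let $M$ be $(\varepsilon,\delta)$-DP with finite error. There is a smooth positive density $f$ such that
$$\mathbb E_f\|x\|^2\le(1+O(\alpha))\left(\frac{\mathrm{err}(M)}B+\alpha\right)d,\tag{4}$$
and $D=\|\nabla\ln f\|^2/d$ satisfies
$$\mathbb E_f\big[D\,\mathbf 1\{D\ge1+s\}\big]\le\frac1ne^{-ns/18}\quad\text{for all }s\in[0,1].\tag{5}$$
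If $M$ has rank at most $m$, then $f$ is a mixture of at most $m$ product densities.

*Proof.* Let $r=\varepsilon/(\tau\sqrt d)$, so $r^2=d/B=O(1/n)$. Take $Y$ from Lemma 4.1, and let $p$ be the density of $rY$ plus independent $N(0,\alpha I_d)$ noise. By postprocessing,
$$\int(p(x+u)-e^\varepsilon p(x))_+\,dx\le\delta+\delta'\quad\text{for }\|u\|\le r.$$
Choose $\beta=O(\alpha)$ with $\beta\ge\alpha$ and $\varepsilon\beta\ge r^2/(2\alpha)$. The function $\ln p(x)+\|x\|^2/(2\alpha)$ is the logarithm of a Laplace transform, so it is convex. For $\|u\|=r$ this gives
$$\ln\frac{p(x+u)}{p(x)}\ge\langle\nabla\ln p(x),u\rangle-\varepsilon\beta.$$

Define
$$D_0=\frac{\|\nabla\ln p\|^2}{d(1+\beta)^6},\qquad \tau'=\frac{\tau}{(1+\beta)\sqrt{1+s}}.$$
Suppose that $Q=\sqrt{D_0(x)/(1+s)}\ge1$, and that the cosine between $u$ and $\nabla\ln p(x)$ is at least $\tau'$. The log-ratio is then at least $\varepsilon(1+\beta)^2Q-\varepsilon\beta\ge\varepsilon+\varepsilon\beta Q$. Therefore
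$$p(x+u)-e^\varepsilon p(x)\ge p(x)\big(e^{\varepsilon\beta Q}-1\big)\ge p(x)\,\varepsilon^2\beta^2D_0(x)/4.$$
Integrating over $x$ and averaging over $u$ on the sphere of radius $r$ gives
$$\mathbb E_p\big[D_0\mathbf 1\{D_0\ge1+s\}\big]\le\frac{4(\delta+\delta')}{\varepsilon^2\beta^2F(\tau')}.$$

We have $\frac{1-\tau^2}{1-\tau'^2}\le e^{-(\tau^2-\tau'^2)}$ and $\tau^2-\tau'^2\ge\tau^2(\beta+s)/3$. Lemma 2.2 thus gives $\delta/F(\tau')=O(\sqrt n)\,e^{-n(\beta+s)/18}$. The contribution of $\delta$ is therefore
$$O(n^{3/2})\,e^{-\sqrt n/18}\,e^{-ns/18}\le\frac1{2n}e^{-ns/18}.$$
Since $F(\tau')\ge F(1/(1+\beta))>0$, the same bound holds for the contribution of $\delta'$, uniformly in $s$, once $\delta'$ is small enough.

Let $f$ be the density of $(1+\beta)^3X$ for $X\sim p$. Then (4) and (5) hold. Both the smoothing and the scaling preserve product structure. ∎

**Corollary 4.3.** Every $(\varepsilon,\delta)$-DP mechanism has error at least $(1-O(\alpha))B$.

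*Proof.* By (5), $\mathbb E_fD\le1+1/n$. Integration by parts gives $\mathbb E_f\langle x,\nabla\ln f\rangle=-d$, so Cauchy–Schwarz gives $\mathbb E_f\|x\|^2\ge d/(1+1/n)$. Now apply (4). ∎

We will show that the following assumption is contradictory. Until then, implied constants are absolute.

**Assumption 4.4.** The number $K\ge m$ exceeds a sufficiently large absolute constant, and $a=\eta_mK^{-19}$ satisfies $a\ge\max\{\alpha,e^{-K}\}$. The smooth positive density $f=\sum_jw_jf_j$ is a mixture of at most $m$ product densities with positive weights. It satisfies (5) and $\mathbb E_f\|x\|^2\le(1+a)d$.

Set $z_0=K^4a$ and $z_1=(n/d)K^{-14}$. We will repeatedly use
$$z_0<z_1\le K^{-14},\qquad 1/d\le1/n\le a^2=z_0^2/K^8.$$

### 4.2 A Bound for the Mixture

The components may have heavy tails, so we replace the squared norm by a bounded statistic. Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-K,K]$, vanishes outside $[-K-1,K+1]$, and has its first three derivatives bounded by $O(1)$. Define
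$$b(s)=\int_0^s\chi,\qquad W(s)=\int_0^sb,\qquad h=\frac{b^2}2-b'+\frac12.$$
Then $h(s)=(s^2-1)/2$ on $[-K,K]$. Everywhere, $-1/2\le h\le K^2$, and $b,h',h'',h'''$ are $O(K)$.

For a function $q$ on $\mathbb R$ and $x\in\mathbb R^d$, let $q(x)$ be the vector $(q(x_i))_i$, and let $\overline q(x)=\frac1d\sum_iq(x_i)$. Let $\pi$ be the density on $\mathbb R$ proportional to $e^{-W}$. It is within total variation distance $O(e^{-K^2/2})$ of $N(0,1)$, so
$$|\mathbb E_\pi h''-1|\le K^{-2},\qquad|\mathbb E_\pi h^2-\tfrac12|\le K^{-2}.\tag{6}$$

The next lemma is a stability version of the Cramér–Rao inequality. Its proof uses Stein's method [14] and appears in Appendix A.3.

**Lemma 4.5.** Let $\nu$ be a smooth positive density with $I(\nu)<\infty$, and let $J=I(\nu)/d-1+2\mathbb E_\nu\overline h$. Then $J\ge0$. Moreover, for $q\in\{h'',h^2\}$, the function $\kappa_q=\overline q-\mathbb E_\pi q$ satisfies $\mathbb E_\nu\kappa_q^2=O(K^8(J+1/d))$.

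We measure how unlikely it is that $\overline h\approx z$ by
$$G(z)=-\frac1d\ln\mathbb E_f\exp\big(-dK(\overline h-z)^2/2\big)\ge0.$$
Small error gives a first, crude bound on $G$.

**Lemma 4.6.** For $z\ge z_0$, $G(z)\le3Kz^2$.

*Proof.* We have
$$\mathbb E_f\|\nabla\ln f+x\|^2=d\,\mathbb E_fD-2d+\mathbb E_f\|x\|^2\le2ad,$$
so $\mathrm{KL}(f\|\gamma_1)\le ad$. Let $N$ count the coordinates with $|x_i|>K$. Lemma 2.4(3) gives $\mathbb E_fN\le ad+4de^{-K^2/2}\le2ad$. Since $h(s)\le(s^2-1)/2+\mathbf 1\{|s|>K\}$, we get $\mathbb E_f\overline h\le3a$.

Next let $\varphi=\max\{-\overline h,0\}\le1/2$. Integration by parts with the field $\varphi\,b(x)$ gives
$$d\,\mathbb E_f[\varphi\,\overline{b'}]+\mathbb E_f\langle b(x),\nabla\varphi\rangle=-\mathbb E_f[\varphi\langle b(x),\nabla\ln f\rangle]\le\frac d2\,\mathbb E_f[\varphi\,(\overline{b^2}+D)].$$
Here $|\langle b(x),\nabla\varphi\rangle|=O(K^2)$. By the definition of $h$ and (5),
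$$\mathbb E_f\varphi^2=-\mathbb E_f[\varphi\overline h]\le\tfrac12\mathbb E_f[\varphi(D-1)]+O(K^2/d)=O(K^2a^2).$$
Thus $\mathbb E_f|\overline h|=\mathbb E_f\overline h+2\mathbb E_f\varphi=O(Ka)$, and $|\overline h|\le z_0$ with probability at least $1/2$. It follows that $G(z)\le2Kz^2+(\ln2)/d\le3Kz^2$. ∎

We now obtain the sharp constant in the derivative of $G$. For $z\in[z_0,z_1]$, define the density
$$\nu_z=fe^\psi,\qquad\psi=dG(z)-dK(\overline h-z)^2/2.$$

**Lemma 4.7.** For $z\in[z_0,z_1]$, we have $G'(z)\le(1+O(1/K))z$ and $\mathbb E_{\nu_z}\kappa_{h^2}^2=O(K^{10}z)$.

*Proof.* Unmarked expectations are under $\nu=\nu_z$. Let $\theta(x)=K(z-\overline h(x))$, so that $G'(z)=\mathbb E\theta$. Since $\mathbb E\psi=\mathrm{KL}(\nu\|f)\ge0$,
$$\mathbb E\theta^2\le2KG(z)\le6K^2z^2.\tag{7}$$
Apply (5) with $s=18dG(z)/n\le54K^{-13}z$. Since $\nu\le e^{dG(z)}f$,
$$\mathbb ED\le1+s+1/n=1+O(z/K).$$

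The field $\nabla\psi=\theta\,h'(x)$ is bounded and Lipschitz, so $I(\nu)<\infty$. Expanding $dD=\|\nabla\ln\nu-\nabla\psi\|^2$ and integrating by parts gives
$$d\,\mathbb ED\ge I(\nu)+2\mathbb E\Delta\psi,\qquad\text{where }\ \Delta\psi=d\,\theta\,\overline{h''}-K\,\overline{h'^2}.$$
The last term is $O(K^3)$, and $K^3/d\le z/K$. Also $\mathbb E\overline h=z-G'(z)/K$. So the quantity $J$ of Lemma 4.5 satisfies
$$0\le J\le2z-2G'(z)/K-2\mathbb E[\theta\,\overline{h''}]+O(z/K).\tag{8}$$

We use (8) twice. First, (7) and $h''=O(K)$ give $J=O(K^2z)$. Lemma 4.5 then gives $\mathbb E\kappa_q^2=O(K^{10}z)$ for both choices of $q$. Second, (6), (7), Cauchy–Schwarz, and $z\le K^{-14}$ give
$$\mathbb E[\theta\,\overline{h''}]=G'(z)\,\mathbb E_\pi h''+O(Kz\cdot K^5\sqrt z)=G'(z)+O(z/K).$$
Substituting into (8) yields $(1+1/K)G'(z)\le z+O(z/K)$. ∎

### 4.3 A Bound for Each Component

Lemma 4.7 says that $G$ grows at most like $z^2/2$. We now show that $G$ is nearly a minimum of $m$ functions, each with about twice that curvature. When $g=\min_jg_j$, we call $j$ *active* at $z$ if $g_j(z)=g(z)$.

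**Lemma 4.8.** There are at most $m$ smooth nonnegative functions $g_j$ whose minimum $g$ satisfies $|G-g|\le z_0^2/K^3$ on $[z_0,z_1]$. If $j$ is active at two points of $[z_0,z_1]$, then $g_j''\ge2-O(1/K)$ between them.

*Proof.* Define $G_j$ by $e^{-dG_j(z)}=w_j\mathbb E_{f_j}e^{-dK(\overline h-z)^2/2}$, so that $e^{-dG}=\sum_je^{-dG_j}$. Following Cramér's tilting argument, let
$$\Lambda_j(\theta)=\frac{\theta^2}{2K}+\frac1d\sum_i\ln\mathbb E_{f_j}e^{\theta h(x_i)},\qquad g_j(z)=\frac{\ln(1/w_j)}d+\sup_{\theta\in\mathbb R}\big(\theta z-\Lambda_j(\theta)\big).$$
Write $\mathbb E_\theta$ and $\mathrm{Var}_\theta$ for moments under the product density proportional to $f_je^{d\theta\overline h}$. Then
$$\Lambda_j''(\theta)=\frac1K+\frac1d\sum_i\mathrm{Var}_\theta\,h(x_i)\ge\frac1K.$$
Hence $g_j$ is smooth and convex. If $\theta$ solves $\Lambda_j'(\theta)=z$, then
$$g_j''(z)=1/\Lambda_j''(\theta),\qquad g_j(z)\ge\theta^2/(2K).\tag{9}$$

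*Approximation.* For this $\theta$ we have $z=\theta/K+\mathbb E_\theta\overline h$. Completing the square gives
$$e^{-dG_j(z)}=e^{-dg_j(z)}\,\mathbb E_\theta\exp\big(-dK(\overline h-\mathbb E_\theta\overline h)^2/2\big).$$
By independence, $\mathrm{Var}_\theta\overline h\le K^4/d$. Jensen's inequality thus gives $g_j\le G_j\le g_j+K^5/(2d)$.

Keep only the indices $j$ that minimize $G_j(z)$ for some $z\in[z_0,z_1]$, and let $g$ be the minimum of the corresponding $g_j$. Since $0\le\min_jG_j-G\le(\ln m)/d$, we get $|G-g|\le K^5/d\le z_0^2/K^3$ on $[z_0,z_1]$.

*Curvature.* Fix a kept index $j$ and a point $z$ where it is the minimizer. The part of $\nu_z$ that comes from $w_jf_j$ has mass at least $1/m\ge1/K$. By Lemma 4.7 and Markov's inequality,
$$\mathbb P_{\nu_z}[|\kappa_{h^2}|>1/K]=O(K^{12}z)\le1/(2K).$$
That part of $\nu_z$ is at most $e^{dG(z)}f_j$, so
$$\mathbb P_{f_j}[|\kappa_{h^2}|\le1/K]\ge\frac{e^{-dG(z)}}{2K}\ge e^{-4dKz^2}\ge e^{-4dK^{-27}}.$$
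If $\mathbb E_{f_j}\kappa_{h^2}\ge2/K$, Hoeffding's inequality would bound this probability by $e^{-2dK^{-10}}$, a contradiction. By (6), we conclude that $\mathbb E_{f_j}\overline{h^2}\le1/2+3/K$.

For $|\theta|\le K^{-3}$, tilting multiplies each marginal density by at most $e^{2/K}$. Therefore $\Lambda_j''(\theta)\le1/2+O(1/K)$ in this range. On $[z_0,z_1]$ we have $g(z)\le4Kz^2\le K^{-8}$. If $j$ is active at two points, convexity gives $g_j\le K^{-8}$ between them. There, (9) gives first $|\theta|\le K^{-3}$ and then $g_j''\ge2-O(1/K)$. ∎

### 4.4 Overall Lower Bound

The remaining problem is one-dimensional, and it produces the base 3.

**Lemma 4.9.** Let $0<z_0<z_1$, let $\beta>0$ be sufficiently small, and let $g$ be the minimum of at most $m$ smooth nonnegative functions $g_j$ on $[z_0,z_1]$. Suppose that:

1. $g(z')-g(z)\le(1+\beta)z'(z'-z)+\beta^2z'^2$ whenever $z\le z'$;
2. $g_j''\ge2(1-\beta)$ between any two points where $j$ is active.

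Then $z_1\le(3+O(\beta))^m\big(z_0+\sqrt{g(z_0)}\big)$.

*Proof.* Let $\Phi(z)=z+\sqrt{g(z)}$. We claim that if one index $j$ is active at both $y$ and $y'>y$, then $\Phi(y')\le(3+O(\beta))\Phi(y)$. Put $x=(1-\beta)y'$.

*Case 1:* $x\le y$. Condition 1 gives $g(y')\le g(y)+O(\beta)y^2$. So $\Phi(y')\le(1+O(\sqrt\beta))\Phi(y)\le3\Phi(y)$.

*Case 2:* $x>y$. Since $g_j\ge g$, with equality at $y'$, Condition 1 gives
$$g_j(y')-g_j(x)\le\beta(1+2\beta)y'^2.\tag{10}$$
By convexity, $g_j'(x)\le(1+2\beta)y'$. Let $p=(1-6\beta)y'/2<x$. For $z\in[y,x]$, Condition 2 gives
$$g_j'(z)\le(1+2\beta)y'-2(1-\beta)(x-z)\le2(z-p).$$
So $g_j(z)-(z-p)^2$ is nonincreasing on $[y,x]$.

If $p\ge y$, this implies $0\le g_j(p)\le g(y)-(p-y)^2$, and hence $p\le\Phi(y)$. The last inequality also holds if $p<y$. Thus $y'\le(2+O(\beta))\Phi(y)$. The same monotonicity, with (10) and $x-p=(1+O(\beta))p$, gives
$$g(y')\le g(y)+2py-y^2+O(\beta)p^2\le(1+O(\beta))\Phi(y)^2,$$
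where we used $g(y)+2\Phi(y)y-y^2=\Phi(y)^2$. Adding the bounds on $y'$ and $\sqrt{g(y')}$ proves the claim.

Start at $y=z_0$. While $y<z_1$, choose an index that is active along a sequence decreasing to $y$. By continuity it is also active at $y$. Move to the largest point where it is active. No index is chosen twice, so we reach $z_1$ within $m$ moves. Applying the claim to each move completes the proof. ∎

*Proof of the lower bound in Theorem 1.1.* Under Assumption 4.4, Lemmas 4.7 and 4.8 verify the conditions of Lemma 4.9 with $\beta$ a constant multiple of $1/K$. Since $m\le K$ and $g(z_0)\le4Kz_0^2$,
$$\frac ndK^{-14}=z_1=O\big(3^m\sqrt K\,z_0\big)=O\Big(\frac ndK^{-14.5}\Big).$$
This is false for large $K$, so Assumption 4.4 cannot hold.

Now let $M$ be $(\varepsilon,\delta)$-DP with rank at most $m$ and finite error. Set $K=C_0\ln(1/\eta_m)$ for a large absolute constant $C_0$, and set $a=\eta_mK^{-19}$. Then $K\ge m$ and $a\ge e^{-K}$.

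If $a\ge\alpha$, the density from Lemma 4.2 must have $\mathbb E_f\|x\|^2>(1+a)d$, and (4) gives
$$\mathrm{err}(M)\ge(1+a-O(\alpha))B.$$
If $a<\alpha$, Corollary 4.3 gives the same inequality. Dividing by the bound in Lemma 2.3 finishes the proof. ∎

## 5 Discussion

We close with three limits of these results.

**Larger $\delta$.** For fixed $\delta$ and growing $d$, the additive term in Theorem 1.1 exceeds the main term. Gaussian noise is asymptotically optimal in that regime for small $\delta$ [15]. We do not know how much communication is needed to recover the lower-order advantage observed in [9].

**Expected communication.** Our lower bound concerns the number of possible transcripts, and hence the worst-case number of bits. A unary encoding of the broadcast in Algorithm 1 has expected length at most $4/3$. No growing lower bound therefore holds for expected communication in the range of Corollary 1.2.

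**Constants.** We have not optimized the exponent 19, and we do not know whether any logarithmic factor is needed. The threshold $n_0$ produced by the proof is large, so we make no numerical claim about the dimensions tested in [9]. It also remains to find the exact limiting ratios for small $m$, beginning with one bit under pure DP.

## A Appendix

### A.1 Omitted Proofs From Preliminaries

*Proof of Lemma 2.2.* Let $k=(d-1)/2$ and $x=1-s^2$. If $U$ is uniform on the sphere, then $1-U_1^2$ has the $\mathsf{Beta}(k,1/2)$ distribution. Rescaling the incomplete beta integral gives
$$F(s)=\frac{x^k}{2}\cdot\frac{\int_0^1w^{k-1}(1-xw)^{-1/2}\,dw}{\int_0^1w^{k-1}(1-w)^{-1/2}\,dw}.$$
The ratio is at most 1, which proves the upper bound. Its denominator is $\Theta(k^{-1/2})$. By Jensen's inequality for the density $kw^{k-1}$, its numerator is at least $k^{-1}(s^2+1/k)^{-1/2}$. This proves the lower bound. ∎

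*Proof of Lemma 2.3.* The $\ell_2$ mechanism with parameter $\sigma$ is $(1/\sigma,0)$-DP and has error $d(d+1)\sigma^2$. Its noise $Y$ satisfies $\|Y\|/\sigma\sim\mathsf{Gamma}(d,1)$ [7, 9]. It therefore suffices to prove privacy for $\sigma=(1+\alpha)\tau/\varepsilon$.

This is immediate if $(1+\alpha)\tau\ge1$. Otherwise $1-\tau^2\ge\alpha/2$, so $\delta\ge(\alpha/2)^{d/2}$. For $\|u\|\le1$, the privacy loss is
$$\frac{\|Y+u\|-\|Y\|}\sigma\le\frac1\sigma\left(\frac{\langle Y,u\rangle}{\|Y\|}+\frac1{2\|Y\|}\right).$$
It exceeds $\varepsilon$ only if $\langle Y,u\rangle>\tau\|Y\|$ or $\|Y\|/\sigma<x$, where $x=1/(2\alpha\tau\sigma)=O(\alpha d)$. The first event has probability at most $F(\tau)\le\delta/2$. The second has probability at most $x^d/d!\le(O(\alpha))^d\le\delta/2$. ∎

### A.2 Omitted Proofs From Ladder Mechanism

*Proof of Lemma 3.2.* Write $y=y_v(x)$, so that $-\frac1d\ln\gamma_v(x)=vy^2/2+\frac12\ln(2\pi v)$. Let $p$ be the proposed cover.

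For the first claim, put $c=\ln v$. Then
$$\tfrac1d\ln(p/\gamma_v)=y^2\sinh c-c\ge c(y^2-1).$$

For the second, $\|x\|_1\le edy$ and $y\le(y^2+1)/2$ give
$$\frac1d\ln\frac p{\gamma_e}\ge\frac{ey^2}2-y-\frac12\ln\frac{2e}\pi\ge\frac{e-1}2(y^2-1)+\left[\frac e2-1-\frac12\ln\frac{2e}\pi\right].$$
The bracket exceeds $0.08$, and $(e-1)/2>1/2$.

For the third, the one-dimensional normalizing constant is
$$Z=\tfrac32\sqrt{2\pi}\;\mathbb P[|N(0,1)|\le\tfrac32]+2e^{-9/8}<3.91.$$
Since $H(s)\le2s^2/9$, we have $\sum_iH(x_i)\le dy^2/2$. Hence
$$\frac1d\ln\frac p{\gamma_{3/2}}\ge\frac{y^2-1}4+\ln\frac{e^{1/4}\sqrt{3\pi}}Z,$$
and $e^{1/4}\sqrt{3\pi}>3.94$. ∎

### A.3 Omitted Proofs From Lower Bound

*Proof of Lemma 4.5.* Let $S=\nabla\ln\nu+b(x)$. Integration by parts and $b^2-2b'=2h-1$ give $\mathbb E_\nu\|S\|^2=dJ$. In particular, $J\ge0$.

Both choices of $q$ satisfy $|q|\le K^4$ and $q'=O(K^3)$. Define
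$$\omega(s)=e^{W(s)}\int_s^\infty(q-\mathbb E_\pi q)\,e^{-W},$$
which solves $b\omega-\omega'=q-\mathbb E_\pi q$. Since $W$ is convex and $W(0)=0$, we have $W(s+s')\ge W(s)+W(s')$ for $s,s'\ge0$. So $|\omega(s)|\le2K^4\int_0^\infty e^{-W}=O(K^4)$ for $s\ge0$. The integrand has total integral zero, so the same bound holds for $s\le0$. In particular, $\omega$ is bounded and Lipschitz.

Integration by parts with the field $\kappa_q\,\omega(x)$, followed by Cauchy–Schwarz, gives
$$d\,\mathbb E_\nu\kappa_q^2=\mathbb E_\nu[\kappa_q\langle\omega(x),S\rangle]+\mathbb E_\nu\langle\omega(x),\nabla\kappa_q\rangle\le O(K^4)\,d\sqrt{J\,\mathbb E_\nu\kappa_q^2}+O(K^7).$$
Solving this quadratic inequality gives $\mathbb E_\nu\kappa_q^2=O(K^8J+K^7/d)$. ∎
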